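# Rigidity of the L-projection and a Threshold for Robust Bayesian Consistency: the Case of an Arbitrary Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed number of colors, the point on which a misspecified posterior concentrates can be moved by changing the likelihood. We show that this freedom is lost when the number of colors is unrestricted. Data are drawn *iid* or from a Pólya urn with nonnegative reinforcement, and a likelihood is any nonnegative function of the sample and of one candidate distribution. Suppose that a likelihood is uniformly consistent on correctly specified two-point models. Then on every finite model of positive rational urn compositions, once the balls carry suitable independent tags and random names, its posterior concentrates on the L-projections (Kullback–Leibler projections) of the true composition. Likewise, a smooth $f$-divergence that serves uniformly as a Bayesian Sanov rate under correct specification must be a multiple of the Kullback–Leibler divergence. Finally, let the total reinforcement be at most proportional to the initial weight of the urn. Then a likelihood whose consistency survives every misspecification that vanishes in total variation exists if and only if the number of colors is $O(n\log n)$, where $n$ is the sample size.

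**Keywords:** L-divergence, Bayesian Sanov Theorem, generalized posterior, misspecification, Pólya urn, Maximum Non-parametric Likelihood

**AMS:** 62G20, 62G35, 60F10

## 1 Introduction

Let a prior be placed on a set $\Phi$ of distributions, and let the sample come from a distribution $r$ that need not belong to $\Phi$. For *iid* data, and under regularity conditions, the posterior concentrates on the L-projections of $r$, that is, on the maximizers over $\Phi$ of $\sum_i r_i\log q_i$ [5], [14], [19]. The Bayesian Sanov Theorem (BST) explains this by giving the exponential rate at which the other members of $\Phi$ lose their mass [13], [14]. The L-projection has a well-known defect. It can be almost singular to $r$ even when $\Phi$ contains a distribution very close to $r$ in total variation.

Grendár, Judge and Niven [15] showed that another likelihood leads to another point. For a Pólya urn with a fixed number of colors, the posterior concentrates on the minimizers of the Pólya L-divergence. For positive reinforcement this divergence is, after centering, bounded and continuous in total variation, so the defect disappears. Generalized Bayesian methods seek the same effect by design [7], [16], [20]; see [17] for a survey. With finitely many colors any continuous divergence can be targeted, by plugging in the empirical distribution. The nonparametric question is which targets remain available when guarantees must be uniform in the number of colors.

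We study this question for all likelihoods at once, under *iid* sampling and under Pólya sampling with nonnegative reinforcement. A likelihood is any nonnegative function of the sample and of one candidate distribution. It need not be additive, continuous, normalized or symmetric, but it may not depend on the model or on the prior. There are three results.

1. Suppose that a likelihood on countably many colors is uniformly consistent on correctly specified two-point models. Take any finite model of positive rational compositions and pass to its *tagged* version, which leaves all $f$-divergences unchanged. Then the posterior concentrates on the ordinary L-projections. On such urns, behavior under correct specification determines behavior under misspecification.
2. Suppose that a BST holds uniformly under correct specification, with a smooth $f$-divergence as its rate. Then this rate is a multiple of the Kullback–Leibler divergence, and on tagged models the misspecified BST holds with the L-divergence.
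3. Call a likelihood robust if its uniform consistency survives every misspecification that tends to zero in total variation. When the reinforcement ratio of Section 2 is bounded, a robust likelihood for $m$ colors and $n$ draws exists if and only if $m=O(n\log n)$.

Earlier characterizations of the logarithmic criterion restrict its form, as for local proper scoring rules [6], or impose axioms on a selection rule that sees the true distribution [22]. Here only performance under correct specification is assumed.

Robustness for any number of colors can be obtained from *pairwise* comparisons, such as Scheffé tests [12] and the Bayes-like posteriors of [2], [3]. It is known that the log-likelihood cannot replace such comparisons; see [1] for a recent formulation. Our third result shows that beyond $n\log n$ colors no score attached to single candidates can replace them.

The scale $n\log n$ is familiar from distance estimation [18], [21] and tolerant testing [10]. For *iid* data and $m=o(n\log n)$, those estimators already yield a robust likelihood. The lower bounds in these works do not imply ours, because a likelihood only has to order candidates and need not test any of them. For instance, the ordinary likelihood is uniformly consistent for every $m$, although goodness-of-fit testing is impossible for $m\gg n^2$.

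Two ideas are borrowed. Our tags are a classical version of the embezzling states of [11]; in quantum thermodynamics, related catalysts single out the ordinary free energy [9]. The moment matching in Section 8 follows the method of [21], [23], [10].

Sections 2–4 describe the sampling scheme, the Bayesian setting and the tagged urns. Section 5 decomposes a misspecified comparison into correctly specified ones. The BST and the concentration result follow in Sections 6 and 7, and the threshold is proved in Section 8. Section 9 turns to Maximum Non-parametric Likelihood (MNPL) and Empirical Likelihood (EL).

## 2 Pólya Urn Sampling with Many Colors

The set of colors is $\mathscr X_n=\{1,\dots,m_n\}$, where $2\le m_n\le\infty$, and $m_n=\infty$ means $\mathscr X_n=\mathbb N$. Let $\mathscr P(\mathscr X_n)$ be the set of finitely supported probability mass functions (pmfs) on it. Write $d(p,q)\triangleq\frac12\sum_i|p_i-q_i|$.

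An urn has total weight $N$ and composition $r$. Each draw adds weight $c\ge0$ to the color drawn, so that
$$P_r(X_{l+1}=i\mid X_1,\dots,X_l)=\frac{Nr_i+c\,\#\{j\le l:X_j=i\}}{N+cl}.$$
Weights may be any nonnegative real numbers, and $N,c$ may depend on $n$. They enter only through the known *reinforcement ratio* $\gamma_n\triangleq nc/N$. In [15] this ratio tends to $\beta c$. The case $\gamma_n=0$ is *iid* sampling.

We use the representation (cf. [8])
$$X^n=(Y_{J_1},\dots,Y_{J_n}),\qquad Y_1,\dots,Y_n\ \text{ iid from } r. \tag{1}$$
Here $J_{l+1}=l+1$ with probability $N/(N+cl)$. Otherwise $J_{l+1}$ copies a uniformly chosen one of $J_1,\dots,J_l$. The vector $J$ is independent of $Y^n$, and its law does not involve $r$.

## 3 Bayesian Embedding with an Arbitrary Likelihood

A *likelihood* is a sequence of functions $\Lambda_n(q\,|\,x^n)\in[0,\infty)$ of $q\in\mathscr P(\mathscr X_n)$ and $x^n\in\mathscr X_n^n$, Borel in $q$. We abbreviate $\Lambda_n(q\,|\,X^n)$ to $\Lambda(q)$. A prior $\pi$ is updated by
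$$\pi(dq\,|\,X^n)\propto\Lambda(q)\,\pi(dq),$$
and is left unchanged if this cannot be normalized. Every rule on finite models whose Bayes factors are positive, finite, and depend only on the data and the two candidates has this form, as three-point models show.

Call $\Lambda$ **consistent** if, for all sequences $p_n,q_n$ with $\liminf d(p_n,q_n)>0$,
$$P_{p_n}\big(\Lambda(p_n)>K\Lambda(q_n)\big)\to1\quad\text{for every }K\ge1. \tag{2}$$
Equivalently, under the uniform prior on $\{p_n,q_n\}$, the posterior of the true pmf tends to one in probability. Call $\Lambda$ **robust** if (2) also holds with $P_{r_n}$ in place of $P_{p_n}$ whenever $d(r_n,p_n)\to0$. Both properties are uniform, since the sequences are arbitrary.

Let $\gamma_n$ be bounded. The sample frequency of any set of colors has variance at most $(1+\gamma_n)/(4n)$. The Scheffé test compares the frequency of $\{p_n>q_n\}$ with the two candidate probabilities of this set. It therefore selects $p_n$ with probability tending to one whenever $d(r_n,p_n)\to0$ and $\liminf d(p_n,q_n)>0$, for any $m_n$. So robustness asks for no more than a pairwise test delivers.

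In particular, there are events $E_n$ with $P_{p_n}(E_n)\to1$ and $P_{q_n}(E_n)\to0$. For the true likelihood $\Lambda_n(q\,|\,x^n)=P_q(x^n)$, the event in (2) fails with probability at most $P_{p_n}(E_n^c)+KP_{q_n}(E_n)$. Thus the true Pólya likelihood is consistent.

## 4 L-divergence and Tagged Urns

Let $\Omega$ be a finite set with at least two elements. The L-divergence is $L(q\,\|\,r)\triangleq-\sum_\omega r(\omega)\log q(\omega)$, and the Kullback–Leibler divergence is $I(r\,\|\,q)\triangleq L(q\,\|\,r)-L(r\,\|\,r)$. The minimum of $L(\cdot\,\|\,r)$ over $\mathscr A$ is written $L(\mathscr A\,\|\,r)$. The minimizers are the L-projections of $r$ on $\mathscr A$.

An $f$-divergence is $D_f(q\,\|\,r)\triangleq\sum r(\omega)f\big(q(\omega)/r(\omega)\big)$, with $f$ convex on $(0,\infty)$ and $f(1)=0$. For $\gamma=\beta c>0$, the Pólya L-divergence of [15], minus its value at $q=r$, is the $f$-divergence
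$$D_\gamma(q\,\|\,r)= I\Big(r\,\Big\|\,\frac{q+\gamma r}{1+\gamma}\Big)+\frac1\gamma I\Big(q\,\Big\|\,\frac{q+\gamma r}{1+\gamma}\Big).$$
By Pinsker's inequality and the bound $I\le\chi^2$, there is $C_\gamma$, independent of the number of colors, with
$$d(q,r)^2/C_\gamma\le D_\gamma(q\,\|\,r)\le C_\gamma\, d(q,r). \tag{3}$$

We now attach to each ball a tag that is independent of its color. For an integer $k$, let $y$ be uniform on the $\tau$ divisors of $(k!)^k$. Given $y$, let $j$ be uniform on $\{1,\dots,ky\}$. The pmf of $(y,j)$ is
$$w_k(y,j)=\frac1{\tau ky}.$$
The exponent in $y$ of each prime up to $k$ is uniform on more than $k$ consecutive integers, independently over the primes. Hence, for each fixed rational $g>0$,
$$\text{the laws of } gy \text{ and } y \text{ are within } O(1/k) \text{ in total variation.} \tag{4}$$

Put $B_k\triangleq\Omega\times\operatorname{supp}w_k$. For a pmf $v$ on $B_k$, let $\bar v$ be its product with the uniform pmf on $[M]=\{1,\dots,M\}$. A *naming* is a bijection $\sigma$ from $B_k\times[M]$ onto $\{1,\dots,M|B_k|\}$. It is always chosen uniformly at random. The *tagged version* of a pmf $q$ on $\Omega$ is
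$$q^{(n)}\triangleq\sigma\big(\overline{q\otimes w_k}\big),\qquad k=n^2,\quad M=n^3,$$
with the same $\sigma$ for all $q$. Tagging preserves total variation distances and all $f$-divergences. The law of the tags depends on $n$ alone.

Let $m_n=\infty$. A *tagged experiment* consists of an arbitrary pmf $r$ on $\Omega$, a finite set $\Phi$ of strictly positive rational pmfs on $\Omega$, and a strictly positive prior $\pi$ on $\Phi$. The sample is drawn from $r^{(n)}$, and $\pi(q\,|\,X^n)\propto\Lambda(q^{(n)})\pi(q)$. Probabilities refer jointly to the naming and the sample.

## 5 Chains of Correctly Specified Comparisons

Fix a pmf $r$ and strictly positive rational pmfs $p,q$ on $\Omega$ such that
$$\Delta\triangleq L(q\,\|\,r)-L(p\,\|\,r)>0.$$
We shall join $p$ to $q$ by a finite chain of candidates and construct a single sampling distribution for the whole chain. Seen together with two consecutive candidates, its sample will look like a sample from the first of them. Seen together with the two ends, it will look like a sample from $r$.

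A *step density* is a probability density on $\Omega\times(0,1]$, with respect to counting measure times Lebesgue measure, that has positive rational values and finitely many steps. We regard $p$ and $q$ as step densities that ignore the second coordinate.

**Lemma 1.** *For every $h>0$ there are step densities $p=a_0,a_1,\dots,a_T=q$, and random variables $\omega,\xi_1,\dots,\xi_T$ on one probability space, such that:*

*(i) $a_t$ and $a_{t-1}$ define different measures, and $|\log(a_t/a_{t-1})|\le h$;*

*(ii) $\xi_t$ has the law of $\log(a_t/a_{t-1})$ under $a_{t-1}$;*

*(iii) $\omega$ has law $r$, and $\xi_1+\dots+\xi_T=\log\big(q(\omega)/p(\omega)\big)$.*

*Proof.* Work on an atomless probability space that carries $\omega\sim r$. At each stage, let $R$ be $\log(p(\omega)/q(\omega))$ plus the sum of the $\xi_t$ chosen so far. It takes finitely many values, each the logarithm of a rational number. Initially $ER=\Delta$, and we must reach $R=0$.

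*Moving from $p$ to $q$.* Let $a_t=p+(t/T_0)(q-p)$ for $t\le T_0$, and choose any $\xi_t$ with the laws in (ii). Then $E\xi_t=-I(a_{t-1}\|a_t)=O(T_0^{-2})$. For large $T_0$, condition (i) holds and $ER>0$ after these steps.

*Loops at $q$.* Let $g\in(1,e^h]$ be rational and let $\theta\in(0,1]$. Let $\varphi$ equal $2/(1+g)$ on $(0,\theta/2]$, equal $2g/(1+g)$ on $(\theta/2,\theta]$, and equal $1$ elsewhere. A *loop* consists of the two steps $q\to q\varphi\to q$, both of which satisfy (i).

Take any events $A,B$ with $P(A)=\theta/2$ and $P(B)=\theta/(1+g)$, and an event $C\supseteq A\cup B$ with $P(C)=\theta$. The variables
$$\xi=1_C\log\frac{2g}{1+g}-1_A\log g,\qquad \xi'=-1_C\log\frac{2g}{1+g}+1_B\log g$$
have the laws required by (ii) for the two steps. So the loop adds $(1_B-1_A)\log g$ to $R$. This gives the following rule.

$(*)$ If $W$ is bounded and integer valued, and $(1+g)EW^+\le2EW^-$, then finitely many loops add $W\log g$ to $R$.

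To see this, choose a bounded integer-valued $Z\ge0$ with $(1+g)E(W^++Z)=2E(W^-+Z)$. Write $W^-+Z=\sum_j1_{A_j}$ and $W^++Z=\sum_j1_{B_j}$. By cutting the events into finitely many pieces, we can arrange that $0<P(A_j)\le1/2$ and $(1+g)P(B_j)=2P(A_j)$ for each $j$. Use one loop for each pair.

*Reaching zero.* Let $W=-\lfloor R/\log g\rfloor$. As $g\downarrow1$, we have $EW^+\log g\to ER^-$ and $EW^-\log g\to ER^+>ER^-$. Thus $(*)$ applies for a rational $g$ close to one, and afterwards $0\le R<\log g$. Each nonzero value of $R$ is now $\log g'$ for a rational $g'\in(1,g)$. Remove it by applying $(*)$ with $g'$ and $W=-1_{\{R=\log g'\}}$. □

The next lemma places the chain on tagged colors. Its constants depend on the chain but not on $k$.

**Lemma 2.** *For all large $k$ there are strictly positive pmfs $b_0=p\otimes w_k,\ b_1,\dots,\ b_T=q\otimes w_k$ on $B_k$, and a pmf $s$ on $B_k$, such that:*

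*(a) the laws of $(b_{t-1}(Y),b_t(Y))$ under $Y\sim s$ and under $Y\sim b_{t-1}$ are within $O(1/k)$ in total variation;*

*(b) the laws of $(b_0(Y),b_T(Y))$ under $Y\sim s$ and under $Y\sim r\otimes w_k$ coincide;*

*(c) $\log(b_t/b_{t-1})$ is bounded uniformly in $k$, and its law under $b_{t-1}$ converges weakly to that of $\xi_t$. In particular, $d(b_{t-1},b_t)\to\frac12E|e^{\xi_t}-1|>0$.*

*Proof.* Start with
$$\tilde b_t(\omega,y,j)\triangleq a_t\big(\omega,j/(ky)\big)\,w_k(y,j).$$
Let $V_t\triangleq p(\omega)\exp(\xi_1+\dots+\xi_t)$. List the possible values of $(\omega,V_0,\dots,V_T)$ as $(\omega^j,v^j_0,\dots,v^j_T)$, with probabilities $\rho_j$, for $j=1,\dots,j_0$. For $k\ge j_0$, every $y$ and every $j\le j_0$, redefine $\tilde b_t$ and define $s$ by
$$\tilde b_t(\omega^j,y,j)\triangleq v^j_t\,w_k(y,j),\qquad s(\omega^j,y,j)\triangleq\rho_j/\tau.$$
Let $s$ vanish elsewhere. By (iii), the redefinition changes neither $\tilde b_0$ nor $\tilde b_T$.

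For each $y$, only $j_0$ points are modified and the grid has mesh at most $1/k$. Hence $\tilde b_t$ has total mass $1+O(1/k)$. Let $b_t$ be its normalization. This is a deterministic rescaling, so it suffices to prove (a) for the pair $\tau k\,(\tilde b_{t-1}(Y),\tilde b_t(Y))$.

Under $s$, this pair is distributed as
$$\frac{V_{t-1}}y\,(1,e^{\xi_t}),$$
with $y$ uniform and independent of the other variables. Under $b_{t-1}$, its law is within $O(1/k)$ of that of
$$\frac{a_{t-1}(U)}y\Big(1,\frac{a_t(U)}{a_{t-1}(U)}\Big),$$
with $U\sim a_{t-1}$ independent of $y$. Both $V_{t-1}$ and $a_{t-1}(U)$ take finitely many rational values. Condition on everything except $y$, and apply (4) and (ii). Both laws are then within $O(1/k)$ of the law of $(1,e^{\xi_t})/y$, which proves (a).

The same description gives (c), since $|\log(\tilde b_t/\tilde b_{t-1})|\le h$ everywhere. In (b), both laws are the law of $(p(\omega),q(\omega))/(\tau ky)$. □

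Let $v$ be a possibly random pmf on $B_k\times[M]$, independent of $\sigma$. Write $\mathbb Q[v]$ for the joint law of $\sigma$ and a Pólya sample $X^n$ from $\sigma v$. Given two pmfs $b,b'$ on $B_k\times[M]$, the *marked pattern* of a sequence $Y^n$ consists of the partition of $\{1,\dots,n\}$ by ties, together with the marks $(b(Y_l),b'(Y_l))$, $l\le n$.

**Lemma 3.** *Let $E$ be an event determined by $(X^n,\sigma b,\sigma b')$. Then $|\mathbb Q[v](E)-\mathbb Q[v'](E)|$ is at most the total variation distance between the laws of the marked patterns of conditionally iid $n$-samples from $v$ and from $v'$.*

*Proof.* By (1) we may write $X_l=\sigma(Y_{J_l})$, with $\sigma$, $J$ and $Y^n$ independent. Two sequences with the same marked pattern are mapped to each other by a permutation $\phi$ of $B_k\times[M]$ that preserves $b$ and $b'$. Since $\sigma\phi$ has the same law as $\sigma$, the conditional probability of $E$ given $Y^n$ depends only on the marked pattern. □

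Now take $k=n^2$ and $M=n^3$. An *iid* $n$-sample from any $\bar v$ has a tie with probability at most $n^2/M=1/n$. By Lemma 2(a), the sequences of marks under $\bar s$ and under $\bar b_{t-1}$ are within $O(n/k)=O(1/n)$. Lemma 3 therefore gives
$$\mathbb Q[\bar s](E)-\mathbb Q[\bar b_{t-1}](E)=O(1/n)\quad\text{for $E$ determined by }(X^n,\sigma\bar b_{t-1},\sigma\bar b_t). \tag{5}$$
In the same way, Lemma 2(b) gives
$$\mathbb Q[\bar s](E)-\mathbb Q[\overline{r\otimes w_k}](E)=O(1/n)\quad\text{for $E$ determined by }(X^n,p^{(n)},q^{(n)}). \tag{6}$$
The second law in (6) is that of the tagged experiment. Below we write $\Lambda^t\triangleq\Lambda(\sigma\bar b_t)$.

## 6 Bayesian Sanov Theorem for an Arbitrary Likelihood

The hypothesis of the next theorem concerns correctly specified models only.

**Bayesian Sanov Theorem for an Arbitrary Likelihood.** *Let $m_n=\infty$, and let $f$ be twice differentiable at $1$, with $\lambda\triangleq f''(1)$. Suppose that*
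$$\frac1n\log\frac{\Lambda(p_n)}{\Lambda(q_n)}-D_f(q_n\,\|\,p_n)\to0\quad\text{in }P_{p_n}\text{-probability}$$
*whenever $p_n$ and $q_n$ have the same support, $\log(q_n/p_n)$ is uniformly bounded on it, and $\liminf d(p_n,q_n)>0$. Then in every tagged experiment, for every nonempty $\mathscr A\subseteq\Phi$,*
$$\frac1n\log\pi(\mathscr A\,|\,X^n)\to-\lambda\,\{L(\mathscr A\,\|\,r)-L(\Phi\,\|\,r)\}$$
*in probability. Moreover, $D_f(q\,\|\,p)=\lambda I(p\,\|\,q)$ for all strictly positive pmfs $p,q$ on a finite set.*

*Proof.* Take $p,q,r$ as in Section 5, and a chain with step size $h$. Apply the hypothesis to $\sigma\bar b_{t-1}$ and $\sigma\bar b_t$. The convergence is uniform over namings, since the worst naming may be chosen for each $n$. By Lemma 2(c),
$$\frac1n\log\frac{\Lambda^{t-1}}{\Lambda^t}\to Ef(e^{\xi_t})$$
in probability under $\mathbb Q[\bar b_{t-1}]$. By (5), all $T$ of these limits hold under the single law $\mathbb Q[\bar s]$, so they can be added. By (6), in the tagged experiment,
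$$\frac1n\log\frac{\Lambda(p^{(n)})}{\Lambda(q^{(n)})}\to\sum_{t=1}^TEf(e^{\xi_t}). \tag{7}$$

As $x\to1$, we have $f(x)=f'(1)(x-1)+(\lambda+o(1))(x-1-\log x)$, where $x-1-\log x\ge0$. By (ii), $Ee^{\xi_t}=1$, and so (iii) gives $\sum_tE(e^{\xi_t}-1-\xi_t)=\Delta$. Thus the limit in (7) is $(\lambda+o(1))\Delta$ as $h\to0$. The left side of (7) does not involve $h$, so the limit equals $\lambda\Delta$.

Choose a positive rational $q$ whose L-divergence exceeds that of every member of $\Phi$, and apply this to each $p\in\Phi$. Since $\Phi$ is finite and $\lambda\ge0$, the first assertion follows.

For the second, take $r=p\ne q$. By hypothesis the limit in (7) is then $D_f(q\,\|\,p)$, while $\Delta=I(p\,\|\,q)$. This proves the identity for rational pmfs, and continuity gives the rest. □

By (3), the Pólya rate $D_\gamma$ is bounded and not identically zero, so it is not a multiple of $I$. Hence no likelihood has this rate uniformly in the number of colors, even under correct specification.

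## 7 Bayesian Nonparametric Consistency for an Arbitrary Likelihood

No assumption on rates is needed to locate the points of concentration.

**L-projection Theorem.** *Let $m_n=\infty$, and let $\Lambda$ be any consistent likelihood. In every tagged experiment, the posterior probability of the set of L-projections of $r$ on $\Phi$ tends to one in probability.*

*Proof.* Let $p\in\Phi$ be an L-projection, and let $q\in\Phi$ not be one. Take a chain from $p$ to $q$ and fix $K\ge1$. By Lemma 2(c) and by (2), applied to the worst naming for each $n$,
$$\mathbb Q[\bar b_{t-1}](\Lambda^{t-1}>K\Lambda^t)\to1,\qquad t=1,\dots,T.$$
By (5), the same holds under $\mathbb Q[\bar s]$. Since $T$ does not depend on $n$, all $T$ inequalities hold together with $\mathbb Q[\bar s]$-probability tending to one. They imply $\Lambda^0>K\Lambda^T$.

By (6), the event $\Lambda(p^{(n)})>K\Lambda(q^{(n)})$ has probability tending to one in the tagged experiment. On this event $\pi(q\,|\,X^n)\le\pi(q)/(K\pi(p))$. As $K$ is arbitrary and $\Phi$ is finite, the theorem follows. □

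Every consistent likelihood therefore shares the worst failure of the ordinary one.

**Corollary.** *Let $m_n=\infty$ and let $\Lambda$ be consistent. There are $r_n,p_n,q_n$ with $d(r_n,q_n)\to0$ and $d(r_n,p_n)\to1$ such that, under the uniform prior on $\{p_n,q_n\}$, the posterior of $p_n$ tends to one in $P_{r_n}$-probability.*

*Proof.* For rational $\varepsilon\in(0,1/2)$, let $r=(1-\varepsilon,\varepsilon)$, $p=(\varepsilon,1-\varepsilon)$ and $q=(1-\vartheta,\vartheta)$. Choose a rational $\vartheta\in(0,\varepsilon)$ so small that $L(q\,\|\,r)>L(p\,\|\,r)$. Then $d(r,q)\le\varepsilon$ and $d(r,p)=1-2\varepsilon$, and the theorem selects $p$. Let $\varepsilon\to0$ slowly enough with $n$, and for each $n$ fix a naming that maximizes the expected posterior of $p$. □

## 8 The Threshold for Robust Consistency

The tags above use a very large number of colors. Robustness is lost much earlier.

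**Threshold Theorem.**

*(a) If $\limsup m_n/(n\log n)=\infty$, then no likelihood is robust, whatever the sequence $\gamma_n\ge0$.*

*(b) Let $m_n\le\kappa n\log n$ for large $n$, let $\gamma_n\le\bar\gamma$, and let $0<\alpha<1$. There are a likelihood and a constant $C=C(\alpha,\bar\gamma)$ with the following property. For every $\varepsilon>0$, all pmfs $r_n$, and all priors $\pi_n$ with $\log\pi_n\{q:d(q,r_n)\le\varepsilon\}=o(n^\alpha)$,*
$$\pi_n\big(q:\ d(q,r_n)^2>C(1+\kappa)\varepsilon\ \big|\ X^n\big)\to0\quad\text{in }P_{r_n}\text{-probability}.$$
*This likelihood is robust.*

*Hence, for bounded $\gamma_n$, a robust likelihood exists if and only if $m_n=O(n\log n)$.*

With so few colors the sample contains many ties, and these could reveal the construction of Section 5. The next lemma hides them by a small perturbation.

**Lemma 4.** *Fix a finite set $B$, a finite set $\mathscr V$ of pmfs on $B$, and $\eta\in(0,1)$. Let $n\to\infty$ with $M/(n\log n)\to\infty$. There are random pmfs $v^*$ on $B\times[M]$, for $v\in\mathscr V$, such that:*

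*(i) $d(v^*,\bar v)\le\eta+o_P(1)$;*

*(ii) if a mark, given by a function on $B$, has the same law under $v$ and $v'$ in $\mathscr V$, then the marked patterns of conditionally iid $n$-samples from $v^*$ and $v'^*$ are within $o(1)$ in total variation.*

*Proof.* Put $x_0=2n/M$, $A=\log n$ and $\ell=\lceil8\log n\rceil$. Then $\zeta\triangleq2\ell^2x_0/A\to0$.

*Matching moments.* Let $F$ be a polynomial of degree at most $\ell$. By Markov's inequality for polynomials, $F$ varies on $[0,x_0]$ by at most $\zeta\sup_{[0,A]}|F|$. Once $\zeta\le1/2$, it follows that $\sup_{[0,A]}|F|\le2\sup_{[x_0,A]}|F|$, and so
$$|F(0)-F(x)|\le2\zeta\sup_{[x_0,A]}|F|,\qquad 0\le x\le x_0.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_x$ on $[x_0,A]$, of norm at most $2\zeta$, with $\int F\,d\mu_x=F(0)-F(x)$ for all such $F$.

We need $\mu_x$ only for $x=0$ and for $x=x_0v(i)$, with $v\in\mathscr V$ and $i\in B$. The number of these values is bounded. So for large $n$ there is a positive measure $\chi$ on $[x_0,A]$, of mass $\eta$, that dominates every $|\mu_x|$. Then
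$$\nu_x\triangleq(1-\eta)(\delta_x+\mu_x)+\chi$$
is a probability measure on $[x,A]$ with $\nu_x\ge(1-\eta)\delta_x$. Its first $\ell$ moments do not depend on $x$.

*The perturbation.* For $(i,j)\in B\times[M]$ put $x=x_0v(i)$. Draw independent variables $\rho_{ij}$ with law $x\rho^{-1}\nu_x(d\rho)$ on $(0,A]$ and the remaining mass at $0$; if $x=0$, put $\rho_{ij}=0$. Then
$$E\rho_{ij}=x,\qquad E|\rho_{ij}-x|\le2\eta x,\qquad E\rho_{ij}^2\le Ax.$$
Let $v^*$ be proportional to $(\rho_{ij})$, with any convention if all of them vanish. Chebyshev's inequality gives $\sum\rho_{ij}=2n+o_P(n)$ and $\sum|\rho_{ij}-x|\le4\eta n+o_P(n)$. This proves (i).

*The pattern.* Given the $\rho_{ij}$, draw independent Poisson counts with these means, and list the resulting observations in random order. With probability tending to one there are at least $n$ of them. The first $n$ then form a conditionally *iid* sample from $v^*$. It therefore suffices to compare the numbers of cells that have a given mark and a given count $l\ge1$.

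Fix $i$. Its $M$ cells are occupied independently, each with probability at most $x_0$. A binomial law with success probability at most $x_0$ is within $x_0$ of the Poisson law with the same mean [4]. So, up to an error $x_0$ in total variation, the numbers of its cells with counts $l=1,2,\dots$ are independent Poisson variables with means $2nv(i)\phi_l(x)$, where
$$\phi_l(x)\triangleq\int\frac{e^{-\rho}\rho^{l-1}}{l!}\,\nu_x(d\rho).$$
Expanding the exponential and using the matching moments, we get
$$\sum_{l\ge1}|\phi_l(x)-\phi_l(0)|\le\sum_{u>\ell}\frac{(2A)^u}{u!}\le e^{2eA-\ell}\le n^{-2}.$$
Replacing every $\phi_l(x)$ by $\phi_l(0)$ thus costs at most $2/n$ in total variation. After this replacement, the numbers of cells with mark $z$ and count $l$ are independent Poisson variables with means $2n\,v(\text{mark}=z)\,\phi_l(0)$. These means are the same for $v$ and $v'$. □

*Proof of part (a).* Suppose that $\Lambda$ is robust. Then for all $\delta,\zeta>0$ there is $\varepsilon(\delta,\zeta)\in(0,1/2)$ such that, for all large $n$,
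$$P_r\big(\Lambda(p)\le\Lambda(q)\big)\le\zeta\quad\text{whenever } d(r,p)\le\varepsilon(\delta,\zeta)\text{ and } d(p,q)\ge\delta. \tag{8}$$
Otherwise a sequence of counterexamples would contradict robustness.

Let $\varepsilon_0=\varepsilon(1/4,1/4)$. Take $r=(1-\varepsilon_0/2,\varepsilon_0/2)$, $p=(1/2,1/2)$ and $q=(1-\vartheta,\vartheta)$. Choose a rational $\vartheta\in(0,\varepsilon_0/2)$ so small that $L(q\,\|\,r)>L(p\,\|\,r)$. Then $d(r,q)\le\varepsilon_0/2$ and $d(p,q)\ge1/4$.

Take a chain of length $T$ from $p$ to $q$. By Lemma 2(c), there is $\delta>0$ with $d(b_{t-1},b_t)\ge\delta$ for all $t$ and all large $k$. Put $\varepsilon_1=\varepsilon(\delta,1/(4T))$. Fix one such $k$ for which the distances in Lemma 2(a) are at most $\varepsilon_1/2$.

For $1\le t\le T$, let $v_t$ be the pmf on $B_k$ that is uniform on each level set of $(b_{t-1},b_t)$ and gives it the same mass as $s$ does. Since $b_{t-1}$ is also uniform on these sets, $d(v_t,b_{t-1})\le\varepsilon_1/2$. Put $v_0=r\otimes w_k$, so that $d(v_0,b_T)\le\varepsilon_0/2$.

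Pass to a subsequence on which $m_n/(n\log n)\to\infty$, and let $M=\lfloor\min(m_n,n^2)/|B_k|\rfloor$. All namings then take values in $\mathscr X_n$. Apply Lemma 4 to $\mathscr V=\{s,v_0,\dots,v_T\}$ with $\eta=\min(\varepsilon_0,\varepsilon_1)/4$. By Lemmas 3 and 4 and by (8),
$$\mathbb Q[s^*](\Lambda^{t-1}\le\Lambda^t)=\mathbb Q[v_t^*](\Lambda^{t-1}\le\Lambda^t)+o(1)\le\frac1{4T}+o(1).$$
Using also Lemma 2(b),
$$\mathbb Q[s^*](\Lambda^T\le\Lambda^0)=\mathbb Q[v_0^*](\Lambda^T\le\Lambda^0)+o(1)\le\frac14+o(1).$$
So $\Lambda^0>\Lambda^1>\dots>\Lambda^T>\Lambda^0$ with probability at least $1/2-o(1)$, which is impossible. □

*Proof of part (b).* Write $r=r_n$. We construct an estimator of a quantity that lies between a multiple of $d(q,r)^2$ and $d(q,r)$.

*Independent counts.* Put $g=\gamma_n/2$, $\rho_i=nr_i/2$ and $\mu_i=nq_i/2$. Extend the sample to an infinite Pólya sequence. Independently of it, draw $S$ with generating function $(1+g(1-z))^{-n/(2g)}$. Independent negative binomial counts with shapes $\rho_i/g=Nr_i/c$ and a common success probability have the Pólya law when conditioned on their sum. Hence the counts $Z_i$ of the colors among the first $S$ draws are independent, with
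$$Ez^{Z_i}=(1+g(1-z))^{-\rho_i/g}.$$
For $g=0$, these formulas and the ones below are read as limits.

For a set $H$ of colors, write $Z(H)$ and $\rho(H)$ for the sums over $H$. Uniformly in $g\le\bar\gamma/2$ we have $\log Ee^{uZ(H)}=\rho(H)(u+O(u^2))$ for small $u$. Thus for each $\eta>0$ there is $c_\eta>0$ such that
$$P(|Z(H)-\rho(H)|>\eta n)\le2e^{-c_\eta n}. \tag{9}$$

*Bounded unbiased estimators.* Let $z(u)\triangleq1-(e^{gu}-1)/g=1-u+O(|u|^2)$. Choose $t_0=t_0(\bar\gamma)\in(0,1]$ so small that $|z(u)|\le1$ and $|gu|<1$ on every complex disc $|u-t|\le t/2$ with $0<t\le t_0$. On such a disc, $Ez(u)^{Z_i}=e^{-u\rho_i}$.

By Cauchy's formula, $(-\partial_u)^lz(u)^{Z_i}$, evaluated at $u=t$, has mean $\rho_i^le^{-t\rho_i}$ and modulus at most $l!(2/t)^l$. So for a real power series $F(\rho)=\sum F_l\rho^l$, the quantity $F(\rho_i)e^{-t\rho_i}$ has an unbiased estimator that is a function of $Z_i$ and is bounded by
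$$\|F\|\triangleq\sum_l|F_l|\,l!\,(2/t)^l,$$
provided this sum is finite.

*The target.* Put
$$\ell_0=\frac{48}{(1-\alpha)t_0\log n},\qquad \ell_i=\mu_i+\ell_0,\qquad t_i=\frac{t_0}{1+\ell_i},$$
and
$$\phi(x)=\frac{\sin^2\sqrt x}{x}=\sum_{l\ge0}\frac{2(-4x)^l}{(2l+2)!}.$$
Call color $i$ *light* if $\mu_i\le\log n$, and *heavy* otherwise. Define
$$\psi_i\triangleq\frac{(\rho_i-\mu_i)^2}{\ell_i}\,\phi\Big(\frac{\rho_i}{\ell_i}\Big)e^{-t_i\rho_i}\ \ \text{(light)},\qquad \psi_i\triangleq(\mu_i-\rho_i)_+\ \ \text{(heavy)}.$$
We have $0\le\phi(x)\le\min(1,1/x)$ for $x \ge 0$, and $\phi(x)\ge\sin^21>e/4$ on $[0,1]$. Hence in both cases
$$\frac{(\mu_i-\rho_i)_+^2}{4\ell_i}\le\psi_i\le|\rho_i-\mu_i|.$$
Let $\Psi(q)\triangleq n^{-1}\sum_i\psi_i$. Since $\sum_i\ell_i=n/2+m_n\ell_0$, the Cauchy–Schwarz inequality gives
$$\frac{d(q,r)^2}{C_1(1+\kappa)}\le\Psi(q)\le d(q,r), \tag{10}$$
where $C_1$ depends only on $\alpha$ and $\bar\gamma$.

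*Light colors.* Let $F(\rho)=\ell_i^{-1}(\rho-\mu_i)^2\phi(\rho/\ell_i)$, $t=t_i$ and $\theta=2/(t_i\ell_i)$. Then $\theta\le2/t_0+(1-\alpha)(\log n)/24$. Using $\mu_i\le\ell_i$ and $(2l+2)!\ge l!\,(l+2)!$, we obtain
$$\|F\|\le2\ell_i(1+\theta)^2\sum_{l\ge0}\frac{(4\theta)^l(l+2)!}{(2l+2)!}\le2\ell_ie^{6\theta}=O\big(\ell_i\,n^{(1-\alpha)/4}\big).$$
Let $G_i$ be the corresponding unbiased estimator of $\psi_i$. The sum of $\ell_i^2$ over light colors is $O(n\log n)$. By Hoeffding's inequality, for some $c'_\eta>0$,
$$P\Big(\Big|\sum_{\rm light}(G_i-\psi_i)\Big|>\eta n\Big)\le2\exp\big(-c'_\eta\, n^{(1+\alpha)/2}/\log n\big).$$

*Heavy colors.* Let $G_i=(\mu_i-Z_i)_+$. Then $|\sum_{\rm heavy}(G_i-\psi_i)|$ is at most the maximum of $|Z(H)-\rho(H)|$ over sets $H$ of heavy colors. There are at most $2^{n/\log n}$ such sets. By (9), this error exceeds $\eta n$ with exponentially small probability. By (9) again, $P(S>n)$ is exponentially small.

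*The likelihood.* If $S\le n$, let $U(q)$ be $n^{-1}\sum_iG_i$ clipped to $[0,1]$. Otherwise let $U(q)=1$. This is a function of $q$, $X^n$ and $S$. For every $\eta>0$ and all large $n$, uniformly in $q$ and $r$,
$$P(|U(q)-\Psi(q)|>\eta)\le e^{-n^\alpha}.$$
Let $\hat\Psi(q)$ be the average of $U(q)$ over $S$, whose law is known, and set
$$\Lambda(q)\triangleq\exp\big(-n^\alpha\hat\Psi(q)\big).$$
Since $|U-\Psi|\le1$, Jensen's inequality gives, uniformly in $q$ and $r$,
$$E\exp\big(n^\alpha|\hat\Psi(q)-\Psi(q)|\big)=e^{o(n^\alpha)}. \tag{11}$$

Let $\mathscr N=\{q:d(q,r)\le\varepsilon\}$ and $\mathscr F=\{q:d(q,r)^2>2C_1(1+\kappa)\varepsilon\}$. By (10) and (11),
$$E\int_{\mathscr F}\Lambda\,d\pi_n\le e^{-2\varepsilon n^\alpha+o(n^\alpha)},\qquad E\int_{\mathscr N}\frac{d\pi_n}\Lambda\le e^{\varepsilon n^\alpha+o(n^\alpha)}.$$
By the Cauchy–Schwarz inequality, $\int\Lambda\,d\pi_n\ge\pi_n(\mathscr N)^2\big/\int_{\mathscr N}\Lambda^{-1}d\pi_n$. Markov's inequality now shows that $\pi_n(\mathscr F\,|\,X^n)\le e^{-\varepsilon n^\alpha/2}$ with probability tending to one. This is the claim, with $C=2C_1$. Robustness follows by taking uniform two-point priors and a small $\varepsilon$. □

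## 9 MNPL and EL with an Arbitrary Criterion

MNPL and EL select a distribution by maximizing a criterion, and [15] adapts the criterion to Pólya sampling. Our proofs apply to such methods as well. Suppose that (2) is assumed only for $K=1$, so that the criterion merely ranks the true pmf first. With $m_n=\infty$, the proof in Section 7 shows that its maximizer over a tagged finite model is an L-projection with probability tending to one. This extends the argument of [14] for the logarithmic criterion: on these models, every uniformly consistent criterion agrees with it.

The proof of part (a) of the Threshold Theorem also used only $K=1$. Consider a criterion that uniformly prefers the candidate with the smaller Pólya divergence $D_\gamma$, for a fixed $\gamma>0$, whenever the difference stays bounded away from zero. By (3), it is robust in this weaker sense. Such a criterion can therefore exist only if $m_n=O(n\log n)$.

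Sections 6 and 7 and part (a) of the Threshold Theorem are unchanged if $\Lambda$ also depends on an independent auxiliary random variable, which can be carried along with $J$ in Lemma 3. Identifying color $i$ with the interval $[i,i+1)$ then transfers these results to *iid* sampling from densities on the real line.

## 10 Summary

For a fixed finite set of colors, the rate function and the points of concentration of a posterior depend on the likelihood chosen. Without a bound on the number of colors, one requirement removes the dependence of the points of concentration on tagged finite models. If the likelihood is uniformly consistent under correct specification, then under misspecification it selects the L-projection. The reason is that a likelihood orders all candidates at once, and on tagged urns every strict inequality between L-divergences follows from finitely many correctly specified comparisons.

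The same ordering limits robustness. For a bounded reinforcement ratio, a posterior of the form prior times likelihood can be robust in total variation exactly when there are $O(n\log n)$ colors. Beyond that range, a robust procedure must let its assessment of a candidate depend on the competing candidates, as the procedures of [2], [3] and [12] do.

These statements concern guarantees that are uniform over urns. They do not exclude criteria designed for one particular model, and they do not cover negative reinforcement. We have not tried to minimize the number of colors used by the tags in Sections 6 and 7.
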